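# A Short Stability Proof for Model Predictive Control with Long Short-Term Memory Networks and a Nonnegative Terminal Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the closed-loop stability theorem of Terzi, Bonassi, Farina and Scattolini for observer-based Model Predictive Control (MPC) with Long Short-Term Memory (LSTM) networks. As in their work, the plant coincides with the network, only the input is constrained, two $2\times2$ matrices are Schur stable, and the terminal weight satisfies a Lyapunov inequality. We also require this weight to have nonnegative entries, which justifies a monotonicity step used tacitly in the original proof. A one-neuron counterexample with horizon one shows that the requirement cannot be deleted, and we prove that it is unnecessary for long horizons. The proof evaluates each optimized input sequence at the true state, so that the estimation error appears only as a summable loss of optimality. One telescoping sum then gives both stability and convergence from every initial condition.

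## I. Introduction

Recurrent neural networks identified from plant data are a common choice of prediction model in MPC. Their state cannot be measured, so the regulator must be fed by an observer, and stability has to be established for the interconnection. For LSTM networks this problem was addressed by Terzi, Bonassi, Farina and Scattolini [1]. Their main result, [1, Theorem 4], states that the target equilibrium of the nominal closed loop is asymptotically stable, with no terminal constraint.

The proof in [1] follows the optimal cost at the estimated state. It compares the predictions made at two consecutive instants stage by stage, bounds the correction injected by the observer, and splits cross terms by Young's inequality. It also derives quadratic bounds on the optimal cost, and concludes through the perturbation argument of [2]. Schimperna and Magni [3] extended the scheme to output constraints and offset-free tracking by means of incremental Lyapunov functions. Bonassi et al. [4] replaced the terminal ingredients with a minimum horizon.

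The closest argument to ours is that of Schiller, Buschermöhle and Müller [5, Lemma 10 and Theorem 11], who follow the square root of the optimal cost at the true state. They show that this root is Lipschitz and obtain a contraction factor from a quadratic upper bound. They then compare the true and predicted successor states and build a joint Lyapunov function. Their setting includes state constraints and disturbances, and their conclusion is a local exponential estimate.

In this paper we apply the usual shift of the input sequence directly at the *true* state. The sequence computed by the controller is feasible there, and it misses optimality by at most a constant times the estimation error $e$. For the stage cost $\ell$ and the optimal cost $V$, this gives
$$\ell(\chi(k),u(k))+V(\chi(k+1))\le V(\chi(k))+2K\|e(k)\|.$$
The errors are summable, so adding these inequalities ends the proof. We need no comparison of consecutive predictions, no bound on the observer correction, no quadratic upper bound on $V$, and no Lyapunov or perturbation theorem. Moreover, the model is the observer with zero gains, so a single computation on the gates serves for both.

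Several ingredients come from earlier work. The gate bounds and the splitting of products in Lemma 1 are those of [1]. The shift argument is classical [6], including for non-optimal sequences [7], as is the link between continuity of the cost and robustness [8]. That a minimizer of a nearby function is nearly optimal is folklore.

Our statement differs from the printed one in two respects. First, it allows arbitrary initial states of plant and observer. Second, it requires $P_{12}\ge0$ for the terminal weight $P$. The proof in [1] passes from an entrywise inequality between nonnegative vectors to an inequality between their $P$-norms, and this step can fail if $P_{12}<0$. In fact **[1, Theorem 4], read literally for every $P$ satisfying its Lyapunov inequality, is false**, so no proof can avoid a restriction. Ours applies whenever that step is valid (Remark 1).

Section II recalls the network, and Section III presents the observer, the controller and the main theorem. Section IV gives the counterexample and Section V concludes. The proofs are collected in the Appendix.

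**Notation and basic definitions.** We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms and the matrix norms they induce, and $\|v\|_M^2=v^TMv$. The spectral radius is $\rho(\cdot)$, and $\circ$ is the entrywise product. Scalar functions and inequalities act on vectors entrywise. For $\chi=(x,\xi)$ we set
$$d(\chi)=\begin{bmatrix}\|x\|\\ \|\xi\|\end{bmatrix},\qquad\text{so that}\qquad \|d(\chi)\|=\|\chi\|.$$
An equilibrium is *globally asymptotically stable* if it is Lyapunov stable and every trajectory converges to it.

## II. LSTM networks

### A. State space form

Let $\sigma(t)=1/(1+e^{-t})$, and put $\sigma_f=\sigma_i=\sigma_o=\sigma$ and $\sigma_c=\tanh$. The network has state $\chi=(x,\xi)\in\mathbb R^{2n_x}$, input $u\in\mathcal U=[-u_{\max},u_{\max}]^{n_u}$, and gates
$$g_j=\sigma_j(W_ju+U_j\xi+b_j),\qquad j\in\{f,i,o,c\}.$$
It evolves according to
$$x^+=g_f\circ x+g_i\circ g_c,\qquad \xi^+=g_o\circ\tanh x^+,\qquad y=C\xi+b_y. \tag{1}$$
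We abbreviate the state update as $\chi^+=\varphi(\chi,u)$.

### B. Bounds on the variables

Define
$$\bar\sigma_j=\sigma_j\big(\|[\,W_ju_{\max}\ \ U_j\ \ b_j\,]\|_\infty\big)<1,\qquad r=\frac{\bar\sigma_i\bar\sigma_c}{1-\bar\sigma_f},$$
$$\mathcal H=\{\chi:\|\xi\|_\infty\le1\},\qquad \mathcal X_s=\{\chi\in\mathcal H:\|x\|_\infty\le s\}.$$
From any state we have $\|\xi^+\|_\infty<1$. On $\mathcal H$ we have $\|g_j\|_\infty\le\bar\sigma_j$, and therefore
$$\|x^+\|_\infty-r\le\bar\sigma_f\,(\|x\|_\infty-r).$$
This has two consequences.

* **(B1)** The set $\mathcal X_s$ is invariant for $s\ge r$. If $s>r$, every trajectory enters it in finite time.
* **(B2)** Every equilibrium state with input in $\mathcal U$ lies in $\mathcal X_r$, and in the interior of $\mathcal X_s$ for $s>r$.

### C. Stability properties

Let
$$\alpha=\tfrac r4\|U_f\|+\bar\sigma_i\|U_c\|+\tfrac14\bar\sigma_c\|U_i\|,\qquad
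A_\delta=\begin{bmatrix}\bar\sigma_f&\alpha\\ \bar\sigma_o\bar\sigma_f&\ \bar\sigma_o\alpha+\frac14\tanh(r)\|U_o\|\end{bmatrix}.$$
The incremental input-to-state stability result [1, Theorem 2] is a by-product of our argument. The main theorem does not use it.

**Proposition 1.** If $\rho(A_\delta)<1$, there is $c>0$ such that any two trajectories of (1) starting in $\mathcal X_r$, with inputs in $\mathcal U$, satisfy
$$\|\chi_1(k)-\chi_2(k)\|\le\|A_\delta^k\|\,\|\chi_1(0)-\chi_2(0)\|+c\sup_{h\ge0}\|u_1(h)-u_2(h)\|.$$

## III. Control design

### A. Observer design

Fix gains $L_f,L_i,L_o$, and put $L_c=0$. The observer of [1] has state $\hat\chi=(\hat x,\hat\xi)$, output $\hat y=C\hat\xi+b_y$, and equations
$$\begin{gathered}
\hat g_j=\sigma_j\big(W_ju+U_j\hat\xi+b_j+L_j(y-\hat y)\big),\\
\hat x^+=\hat g_f\circ\hat x+\hat g_i\circ\hat g_c,\qquad \hat\xi^+=\hat g_o\circ\tanh\hat x^+ .
\end{gathered}\tag{2}$$
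Note that $\hat\chi^+\in\mathcal H$ always. Let
$$M_j=U_j-L_jC,\qquad \hat\sigma_j=\sigma_j\big(\|[\,W_ju_{\max}\ \ M_j\ \ b_j\ \ L_jC\,]\|_\infty\big),$$
and, for $s\ge r$,
$$\hat\alpha_s=\tfrac s4\|M_f\|+\bar\sigma_i\|U_c\|+\tfrac14\bar\sigma_c\|M_i\|,\qquad
\hat A_s=\begin{bmatrix}\hat\sigma_f&\hat\alpha_s\\ \hat\sigma_o\hat\sigma_f&\ \hat\sigma_o\hat\alpha_s+\frac14\tanh(s)\|M_o\|\end{bmatrix}.$$
The matrix $\hat A=\hat A_r$ is the one in [1, Theorem 3], where the design condition is $\rho(\hat A)<1$. With zero gains, (2) reduces to (1) and $\hat A$ reduces to $A_\delta$. We denote the estimation error by $e=\chi-\hat\chi$.

**Proposition 2.** If $\rho(\hat A)<1$, there are $s>r$ and $\mu>0$ such that
$$\sum_{k\ge0}\|e(k)\|\le\mu\|e(0)\| \tag{3}$$
for all $\chi(0)\in\mathcal X_s$, all $\hat\chi(0)\in\mathcal H$ and all inputs in $\mathcal U$. Moreover, $e(k)\to0$ from every initial condition.

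### B. Model Predictive Control design

Fix an equilibrium $(\bar u,\bar\chi,\bar y)$ of (1) with $\bar u\in\mathcal U$, a horizon $N\ge1$, and weights $Q,R,P\succ0$, where $P$ is $2\times2$. Set
$$\ell(\chi,u)=\|\chi-\bar\chi\|_Q^2+\|u-\bar u\|_R^2,\qquad \Delta(\chi)=d(\chi-\bar\chi).$$
For a state $\chi$ and a sequence $\mathbf u=(u_0,\dots,u_{N-1})\in\mathcal U^N$, let $\chi_0=\chi$ and $\chi_{h+1}=\varphi(\chi_h,u_h)$, and define
$$J(\chi,\mathbf u)=\sum_{h=0}^{N-1}\ell(\chi_h,u_h)+\|\Delta(\chi_N)\|_P^2,\qquad V(\chi)=\min_{\mathbf u\in\mathcal U^N}J(\chi,\mathbf u).$$
The minimum exists by compactness. At time $k$ the controller selects any minimizer $\mathbf u(k)$ of $J(\hat\chi(k),\cdot)$ and applies its first element $u(k)$. The condition imposed on $P$ in [1] is
$$A_\delta^TPA_\delta-P+qI_2\prec0,\qquad q=\rho(Q). \tag{4}$$

**Theorem 1.** Let the plant obey (1), with $\rho(A_\delta)<1$, and let the observer (2) satisfy $\rho(\hat A)<1$. Let $P$ satisfy (4) and $P_{12}\ge0$. Then, for every $N\ge1$ and every selection of minimizers, $(\chi,\hat\chi)=(\bar\chi,\bar\chi)$ is a globally asymptotically stable equilibrium of the closed loop. In addition, $u(k)\to\bar u$ and $y(k)\to\bar y$.

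**Remark 1.** The usual way to meet (4) is to solve $A_\delta^TPA_\delta-P=-q'I_2$ with $q'>q$. Then $P=q'\sum_{h\ge0}(A_\delta^h)^TA_\delta^h$, so $P_{12}\ge0$ holds automatically. Our proof uses the sign of $P_{12}$ only to obtain
$$\|\Delta(\varphi(\chi,\bar u))\|_P\le\|A_\delta\Delta(\chi)\|_P\qquad(\chi\in\mathcal H), \tag{5}$$
which is the inequality taken for granted in [1]. Theorem 1 therefore holds for every $P\succ0$ satisfying (4) and (5).

All remaining terminal weights are covered when the horizon is long enough. The proof adds a standard cut-off device, see [9].

**Proposition 3.** In Theorem 1, both (4) and $P_{12}\ge0$ may be dropped if $N>1+\gamma^2$, where
$$\gamma=\frac{\max\{q,\|P\|\}}{\lambda_{\min}(Q)}\sum_{h\ge0}\|A_\delta^h\|^2 .$$

## IV. Illustrative example

This example shows that (4) alone is not sufficient. Let $\bar x=\operatorname{artanh}\frac12$ and $\kappa=\bar x/5\in(0,1)$. Consider the scalar network with
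$$b_f=\ln9,\quad W_i=4/\kappa,\quad b_c=\operatorname{artanh}\kappa,\quad W_o=6,\quad C=1,\quad u_{\max}=\tfrac16\ln\tfrac97,$$
and with all other weights, biases and observer gains equal to zero. Its equations are
$$x^+=0.9\,x+\kappa\,\sigma(4u/\kappa),\qquad \xi^+=\sigma(6u)\tanh x^+ . \tag{6}$$
The input $\bar u=0$ gives the equilibrium $\bar\chi=(\bar x,\frac14)$, which is interior to $\mathcal X_r$ because $r=10\kappa\bar\sigma_i>5\kappa$. Since $\bar\sigma_f=0.9$, $\bar\sigma_o=\frac9{16}$ and $\alpha=0$, we have
$$\hat A=A_\delta=0.9\begin{bmatrix}1&0\\ 9/16&0\end{bmatrix},\qquad\rho(A_\delta)=0.9 .$$
Take $N=1$ and $R=100$, and define $P\succ0$ by
$$\|v\|_P^2=v_1^2+10^4\big(v_1-\tfrac{16}9v_2\big)^2 .$$
Here $P_{12}<0$. Since $\|A_\delta v\|_P^2=0.81\,v_1^2$, the matrix $P-A_\delta^TPA_\delta$ is positive definite. Hence (4) holds with $Q=qI_2$ for a sufficiently small $q>0$, and every printed hypothesis of [1, Theorem 4] is met.

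**Proposition 4.** With these data the closed-loop equilibrium is unstable, for every selection of minimizers.

## V. Conclusion

For an exact LSTM model with input constraints only, stability of the scheme of [1] follows from one comparison inequality for the gates and one telescoping sum. Besides the two spectral conditions, the argument needs either a Lyapunov terminal weight satisfying (5), such as one with nonnegative entries, or a long enough horizon. The Lyapunov inequality alone does not suffice. Model-plant mismatch and state constraints are not covered.

## VI. Appendix

The proof of the main theorem consists of Lemma 1, the proof of Proposition 2, and the three steps that follow it.

**Lemma 1.** For any gains, any $s\ge r$, and all $\chi\in\mathcal X_s$, $\hat\chi\in\mathcal H$, $u\in\mathcal U$, the updates (1) and (2) satisfy
$$d(\chi^+-\hat\chi^+)\le\hat A_s\,d(\chi-\hat\chi).$$

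*Proof.* The argument of $\hat g_j$ equals $W_ju+M_j\hat\xi+b_j+L_jC\xi$. Hence $\|\hat g_j\|_\infty\le\hat\sigma_j$, and the arguments of $g_j$ and $\hat g_j$ differ by $M_j(\xi-\hat\xi)$. Note that $M_c=U_c$ and $\hat\sigma_c=\bar\sigma_c$. Now write
$$\begin{aligned}
x^+-\hat x^+&=\hat g_f\circ(x-\hat x)+x\circ(g_f-\hat g_f)+g_i\circ(g_c-\hat g_c)+\hat g_c\circ(g_i-\hat g_i),\\
\xi^+-\hat\xi^+&=\hat g_o\circ(\tanh x^+-\tanh\hat x^+)+(\tanh x^+)\circ(g_o-\hat g_o).
\end{aligned}$$
In the maximum norm, the six left factors are bounded by $\hat\sigma_f$, $s$, $\bar\sigma_i$, $\bar\sigma_c$, $\hat\sigma_o$ and $\tanh s$, the last by (B1). We have $\|a\circ b\|\le\|a\|_\infty\|b\|$, and $\sigma$ and $\tanh$ have Lipschitz constants $\frac14$ and $1$. Therefore
$$\begin{aligned}
\|x^+-\hat x^+\|&\le\hat\sigma_f\|x-\hat x\|+\hat\alpha_s\|\xi-\hat\xi\|,\\
\|\xi^+-\hat\xi^+\|&\le\hat\sigma_o\|x^+-\hat x^+\|+\tfrac14\tanh(s)\|M_o\|\,\|\xi-\hat\xi\|.
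\end{aligned}$$
Substituting the first line into the second gives the claim. ∎

**Proof of Proposition 1.** The smooth map $\varphi$ has a Lipschitz constant $c_0$ on the compact set $\mathcal X_r\times\mathcal U$. Lemma 1 with zero gains and the triangle inequality give
$$d(\chi_1^+-\chi_2^+)\le A_\delta\,d(\chi_1-\chi_2)+c_0\|u_1-u_2\|\,[1\ \ 1]^T .$$
Since $A_\delta$ has nonnegative entries, this can be iterated. The claim follows with $c=\sqrt2\,c_0\sum_{h\ge0}\|A_\delta^h\|$. ∎

**Proof of Proposition 2.** By continuity of the spectral radius, $\rho(\hat A_s)<1$ for some $s>r$. The set $\mathcal X_s\times\mathcal H$ is invariant and $\hat A_s$ has nonnegative entries, so Lemma 1 iterates to $\|e(k)\|\le\|\hat A_s^k\|\,\|e(0)\|$. This gives (3) with $\mu=\sum_{k\ge0}\|\hat A_s^k\|$. By (B1), every trajectory enters $\mathcal X_s\times\mathcal H$, so $e(k)\to0$ in all cases. ∎

**Proof of Theorem 1.**

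*Step 1: shifting an arbitrary input sequence.* Apply Lemma 1 with zero gains and input $\bar u$ to $\bar\chi\in\mathcal X_r$ and any $\chi\in\mathcal H$. It gives $0\le\Delta(\varphi(\chi,\bar u))\le A_\delta\Delta(\chi)$. As $P$ has nonnegative entries, (5) follows. Combining (5) with (4) and $\ell(\chi,\bar u)\le q\|\Delta(\chi)\|^2$, we get
$$\ell(\chi,\bar u)+\|\Delta(\varphi(\chi,\bar u))\|_P^2\le\|\Delta(\chi)\|_P^2\qquad(\chi\in\mathcal H).$$
Now take any state $\chi$ and any $\mathbf u\in\mathcal U^N$, optimal or not. Use $(u_1,\dots,u_{N-1},\bar u)$ as a candidate at $\varphi(\chi,u_0)$. The last inequality, applied at $\chi_N\in\mathcal H$, yields
$$\ell(\chi,u_0)+V(\varphi(\chi,u_0))\le J(\chi,\mathbf u). \tag{7}$$

*Step 2: a Lipschitz constant.* Take $s$ and $\mu$ from Proposition 2, and let
$$\Omega=\{(\chi,\hat\chi)\in\mathcal X_s\times\mathcal H:\ \|\chi-\hat\chi\|\le1\}.$$
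By (B2), $\Omega$ is a neighborhood of $(\bar\chi,\bar\chi)$. By (B1) and Proposition 2, every closed-loop trajectory visits $\Omega$. It thus suffices to consider trajectories starting in $\Omega$.

Along these, $\chi(k)\in\mathcal X_s$ and $\|e(k)\|\le\mu$, so one closed ball $B$ contains $\bar\chi$ and all the states $\chi(k)$ and $\hat\chi(k)$. The function $J$ is a composition of smooth maps and norms, so it has a Lipschitz constant $K$ on the compact set $B\times\mathcal U^N$. As a minimum of $K$-Lipschitz functions, $V$ is $K$-Lipschitz on $B$.

*Step 3: summation.* Apply (7) to the true state and the sequence chosen by the controller:
$$\begin{aligned}
\ell(\chi(k),u(k))+V(\chi(k+1))&\le J(\chi(k),\mathbf u(k))\\
&\le J(\hat\chi(k),\mathbf u(k))+K\|e(k)\|\\
&=V(\hat\chi(k))+K\|e(k)\|\\
&\le V(\chi(k))+2K\|e(k)\|.
\end{aligned}\tag{8}$$
Sum over $k$, and use $V\ge0$, $V(\bar\chi)=0$ and (3):
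$$\sum_{k\ge0}\Big(\|\chi(k)-\bar\chi\|_Q^2+\|u(k)-\bar u\|_R^2\Big)\le K\|\chi(0)-\bar\chi\|+2K\mu\|e(0)\|. \tag{9}$$
In (3) and (9), each term is bounded by the right-hand side, which tends to zero as $(\chi(0),\hat\chi(0))\to(\bar\chi,\bar\chi)$. This is Lyapunov stability. Both series converge, so their terms tend to zero. Hence $\chi(k),\hat\chi(k)\to\bar\chi$, $u(k)\to\bar u$ and $y(k)\to\bar y$. ∎

**Proof of Proposition 3.** Start from $\chi\in\mathcal H$ and hold the input at $\bar u$. Lemma 1 with zero gains gives $\|\chi_h-\bar\chi\|\le\|A_\delta^h\|\,\|\chi-\bar\chi\|$. Over any horizon, the resulting cost, terminal term included, is thus at most $\gamma\|\chi-\bar\chi\|_Q^2$. In particular, $V(\chi)\le\gamma\,\ell(\chi,u)$ for every $u$.

Given $\mathbf u\in\mathcal U^N$, choose $m\in\{1,\dots,N-1\}$ with $\ell(\chi_m,u_m)\le J(\chi,\mathbf u)/(N-1)$. The candidate $(u_1,\dots,u_{m-1},\bar u,\dots,\bar u)$ proves (7) with right-hand side $(1+\epsilon)J(\chi,\mathbf u)$, where $\epsilon=\gamma/(N-1)$. Step 2 is unchanged. Using $\epsilon V\le\epsilon\gamma\ell$, inequality (8) becomes
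$$(1-\epsilon\gamma)\,\ell(\chi(k),u(k))+V(\chi(k+1))\le V(\chi(k))+2(1+\epsilon)K\|e(k)\|.$$
Since $\epsilon\gamma<1$, summation concludes as before. ∎

**Proof of Proposition 4.** Take $\hat\chi(0)=\chi(0)$, so that $\hat\chi(k)=\chi(k)$ for all $k$. Let $z=x-\bar x\ne0$ and write $u=tz$. Expanding (6) gives, uniformly for $|t|\le0.4$,
$$x^+-\bar x=(0.9+t)z+O(z^2),\qquad \tfrac{16}9\big(\xi^+-\tfrac14\big)=(0.6+2t)z+O(z^2).$$
The controller minimizes $F_z(t)=100t^2+\|\Delta(\chi^+)\|_P^2/z^2$ over the admissible $t$. For $|t|\le0.4$,
$$F_z(t)=100t^2+(0.9+t)^2+10^4\eta(t)^2+O(|z|),\qquad \eta(t)=0.9+t-|0.6+2t| .$$
For small $|z|$ we compare three cases.

* The value $t=0.3$ is admissible and $\eta(0.3)=0$, so $F_z(0.3)=10.44+O(|z|)$.
* If $|t|\ge0.4$, then $F_z(t)\ge100t^2\ge16$.
* If $-0.4\le t\le0.2$, then $\eta(t)\ge0.1$, because $\eta$ is concave with $\eta(-0.4)=0.3$ and $\eta(0.2)=0.1$. Hence $F_z(t)\ge100-O(|z|)$.

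So there is $z_0>0$ such that, whenever $0<|z|\le z_0$, every minimizer lies in $(0.2,0.4)$ and $|x^+-\bar x|\ge1.05\,|z|$. Every such trajectory with $0<|x(0)-\bar x|\le z_0$ therefore leaves the set $\{|x-\bar x|\le z_0\}$, however close to the equilibrium it starts. ∎
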